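# Component sizes and convergence rates in the spin-glass model of C-dismantling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $C$-dismantling (CD) problem asks for the fewest vertices whose removal leaves components of at most $C$ vertices. We study its spin-glass model without the replica-symmetry (RS) ansatz, on regular random (RR) and Erdős–Rényi (ER) graphs with unit removal costs. The graph size tends to infinity while $C$ is large and fixed. At every finite inverse temperature at which the unconstrained model percolates, we prove that the fraction of vertices in components of size $A$ is $A^{-3/2}(\sqrt C\ln C)^{A/C}$ up to constant factors, for all $1\le A\le C$. In this regime the free energy approaches that of the feedback vertex set model at rate $\ln C/C$, while the minimum removed fraction converges at rate $1/C$. On ER graphs at every temperature, including zero, components of size between $\sqrt C$ and $C/2$ hold a fraction $O(C^{-1/4})$ of the vertices. This order is attained in the regime above. On RR graphs of degree at least five, the RS estimate of the minimum converges at rate $\ln C/C$, so it is inexact for all large $C$. The main tool is an $A^{-3/2}$ law for tree weights that are multiplicative only up to a bounded factor.

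## I. Introduction

Let $\mathcal G$ be a graph on $N$ vertices. A vertex set $\mathcal D$ is a CD set if its complement $\mathcal S$ induces components of at most $C$ vertices. It is a feedback vertex set (FVS) if $\mathcal S$ induces a forest. Small CD sets describe both efficient attacks on a network and vaccination plans that confine every outbreak.

On sparse random graphs the two problems are closely related. Janson and Thomason [1] proved that their optimal densities agree as $C\to\infty$, with an error of at most $1/(C+1)$. This is the basis for applying cavity methods for the FVS problem to dismantling [2,3]. Rahman [4] determined the optimal density to leading order at large degree.

Qin [5] introduced a spin-glass model for finite $C$ and solved its RS belief-propagation (BP) equations numerically. The computations led to three assertions:

1. The remaining components are either small or of size close to $C$.
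2. Large components of size below $C/2$ can be neglected, which reduces BP to three states.
3. The RS estimate of the minimum converges as $C^{-\zeta}$ with $\zeta\approx1$.

Replica symmetry may fail at low temperature, so the first two assertions need not describe the true Gibbs measure. We know of no earlier rigorous result on the component sizes in this model.

Related size laws are known in exactly solvable settings. Finite clusters stay critical after gelation in Stockmayer's theory [6], in random forests on the complete graph [7], and in the arboreal gas on a wired regular tree [8]. The $A^{-3/2}$ law holds for trees with product weights [9] and for many recursively defined classes [10]. These results use an exact formula or recursion, which is not available here.

In this paper we determine the whole size distribution up to constant factors, for large fixed $C$ and every finite inverse temperature in the percolating regime. This proves the first assertion in that regime. We also find the sharp error exponent in the second assertion, and on ER graphs we prove the upper bound even for minimum CD sets. For the third, the true minimum converges as $1/C$, but the RS estimate carries an extra logarithm on RR graphs of degree at least five.

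The argument starts from the fact that one edge changes the partition function by a bounded factor. This makes the densities of tree components multiplicative up to a bounded factor, and we show that this alone forces the $A^{-3/2}$ law.

Section II defines the model and reduces it to a problem on weighted trees. Section III gives the results, and Sec. IV discusses their limits. The tree law is proved in the Appendix.

## II. The Spin-Glass Model and Its Tree Weights

The graph $\mathcal G$ is either an ER graph with edge probability $c/N$ or an RR graph of degree $d\ge3$. Its branching number is $\kappa=c$ or $\kappa=d-1$, respectively. Call $\mathcal S$ legitimate if its complement is a CD set. For $\beta\ge0$ and $\lambda=e^\beta$, the model of Ref. [5] with unit costs is

$$\mu_{\mathcal G}(\mathcal S)=\frac{\lambda^{|\mathcal S|}}{Z_C(\mathcal G)},\qquad \mathcal S\text{ legitimate}.\tag{1}$$

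At $\beta=\infty$ we take the uniform measure on the largest legitimate sets.

Without the size constraint, Eq. (1) is site percolation with parameter $p=\lambda/(1+\lambda)$. The *percolating regime* is

$$\beta<\infty,\qquad p\kappa>1.\tag{2}$$

It contains every finite $\beta>0$ on RR graphs, and on ER graphs with $c\ge2$.

Let $\overline q^A$ be the fraction of all vertices that lie in components of $\mathcal G[\mathcal S]$ of size $A$. The phrase "with high probability" (whp) refers to the pair $(\mathcal G,\mathcal S)$ as $N\to\infty$ at fixed $C$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on $c$, $d$ and $\beta$, but never on $A$, $C$ or $N$.

To compute free energies later, we allow an extra factor $\alpha\in[1/2,1]$ in Eq. (1) for each component with exactly $C$ vertices. For any edge $e=(i,j)$,

$$Z_C(\mathcal G)\le Z_C(\mathcal G-e)\le(1+\lambda)Z_C(\mathcal G).\tag{3}$$

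The first inequality holds because deleting an edge decreases no weight. The second follows from the map $\mathcal S\mapsto\mathcal S\setminus\{i\}$.

Put $w_k=1$ for ER graphs and $w_k=d(d-1)\cdots(d-k+1)$ for RR graphs. In the RR case, all trees are understood to have maximum degree at most $d$. A positive function $y$ on isomorphism classes of trees is *$K$-multiplicative* if

$$K^{-1}y(T')y(T'')\le y(T)\le K\,y(T')y(T'')\tag{4}$$

whenever deleting an edge splits $T$ into $T'$ and $T''$. Define

$$t_0(A)=\sum_{|T|=A}\frac{y(T)}{|\mathrm{Aut}\,T|}\prod_{v\in T}w_{\deg v}.\tag{5}$$

**Theorem 1 (tree law).** *If $y$ is $K$-multiplicative on trees with at most $C$ vertices, there is a real $\theta$ such that*

$$A\,t_0(A)\asymp A^{-3/2}e^{\theta A}\qquad(1\le A\le C).$$

*The implied constants depend only on $K$ and, in the RR case, on $d$.*

The proof is in the Appendix. To apply the theorem, let $Nu(T)$ be the number of isomorphisms from $T$ onto components of $\mathcal G[\mathcal S]$. The expected number of cycles of length at most $C$ is bounded in $N$, so whp

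$$\overline q^A=A\sum_{|T|=A}\frac{u(T)}{|\mathrm{Aut}\,T|}+o(1).\tag{6}$$

For ER graphs set $\eta=1/c$. For RR graphs we use the pairing model, from which whp statements transfer to simple graphs [11]. There $N\eta$ denotes the number of half-edges belonging to edges inside $\mathcal D$.

At fixed $C$, the vector $(u,\eta)$ ranges over a compact set. A *limit profile* is a random vector whose law is a subsequential limit of the law of $(u,\eta)$. If every limit profile lies almost surely in a closed set, then $(u,\eta)$ lies whp in any given neighbourhood of that set. It therefore suffices to prove our bounds for limit profiles.

**Lemma 1.** *Let $C\ge2$ and $\beta<\infty$. Almost surely, a limit profile has $\eta\asymp1$, and*

$$y(T)=\frac{u(T)}{\eta\prod_v w_{\deg v}}$$

*is $K$-multiplicative on trees with at most $C$ vertices, with $K=2(1+\lambda)^2$. On ER graphs with $\alpha=1$, for every $\beta\in[0,\infty]$ and $|T|\le C$, we also have*

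$$u(T)\ge c\,u(T')u(T'').\tag{7}$$

*Proof.* Fix $T$ and an edge $e=(a,b)$ with $a\in T'$ and $b\in T''$.

*ER graphs.* Take $(\mathcal G,\mathcal S)$ with a marked isomorphism from $T$ onto a component, and delete the image of $e$. This is a bijection onto pairs $(\mathcal G',\mathcal S)$ with marked isomorphisms from $T'$ and $T''$ onto two distinct components. The ratio of the probabilities before and after deletion is

$$\frac{c}{N-c}\,\alpha^{\mathbf 1[|T|=C]}\,\frac{Z_C(\mathcal G')}{Z_C(\mathcal G)}.$$

The numbers of markings are $Nu(T)$ and $N^2u(T')u(T'')+O(N)$. The deletion changes $u$ by $O(1/N)$. By Eq. (3), every limit profile and every continuous $F\ge0$ therefore satisfy

$$c\alpha\,\mathbb E[F(u)u(T')u(T'')]\le\mathbb E[F(u)u(T)]\le c(1+\lambda)\,\mathbb E[F(u)u(T')u(T'')].$$

Since $F$ is arbitrary, these inequalities hold almost surely without the expectations. This gives Eqs. (4) and (7) for finite $\beta$.

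Now let $\beta=\infty$. If $\mathcal S$ is optimal in $\mathcal G'$ and legitimate in $\mathcal G$, it is optimal in $\mathcal G$, and every optimal set of $\mathcal G$ is optimal in $\mathcal G'$. Thus $\mu_{\mathcal G}(\mathcal S)\ge\mu_{\mathcal G'}(\mathcal S)$, which is all that Eq. (7) needs.

*RR graphs.* We use a switching. In addition to the copy of $T$, mark an oriented edge $(h_3,h_4)$ inside $\mathcal D$. Let $(h_1,h_2)$ be the half-edges of the image of $e$, and replace these two pairs by $(h_1,h_3)$ and $(h_2,h_4)$.

The inverse operation is specified by marked copies of $T'$ and $T''$, together with one half-edge leading to $\mathcal D$ at each of $a$ and $b$. The two pairings are equally likely. By Eq. (3), their partition functions differ by a factor of at most $(1+\lambda)^2$. The argument above shows that

$$\eta\,u(T)\quad\text{and}\quad(d-\deg_{T'}a)(d-\deg_{T''}b)\,u(T')u(T'')$$

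agree within a factor $K$, which is Eq. (4).

Given all other vertices, a vertex is kept with probability at most $p$. Hence $\mathcal D$ dominates independent removal with probability $1-p$, and $d(1-p)^2\le\eta\le d$.

*Positivity.* Whp $\mathcal G$ has an independent set of linear size, so $Z_C$ is exponentially large and $|\mathcal S|/N$ is bounded away from zero whp. Thus some $y(T)$ is positive. Equation (4) makes $y$ positive on the one-vertex tree, and then on every tree. ∎

## III. Results

### A. The distribution of component sizes

**Theorem 2.** *Assume Eq. (2). For every sufficiently large fixed $C$, whp*

$$\overline q^A\asymp A^{-3/2}\bigl(\sqrt C\ln C\bigr)^{A/C}\qquad\text{for all }1\le A\le C.\tag{8}$$

*The constants and the threshold for $C$ do not depend on $\alpha\in[1/2,1]$.*

Thus the components follow the critical percolation law up to size $C/\ln C$. The distribution has its minimum at $A\asymp C/\ln C$. A fraction $\asymp1$ of the vertices lies in components whose size is within $C/\ln C$ of $C$.

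The exponential rise in $A/C$ observed in Ref. [5] has slope $\frac12\ln C+\ln\ln C+O(1)$ in the true Gibbs measure. The ensemble, the degree and the temperature affect only the bounded term.

*Proof.* Lemma 1, Theorem 1 and Eq. (6) give, for a limit profile,

$$\overline q^A\asymp A^{-3/2}e^{\theta A}.\tag{9}$$

It remains to locate $\theta$. Since $\overline q^C\le1$, we have $\theta\le2\ln C/C$ for large $C$. Hence $\overline q^A\lesssim A^{-3/2}$ for $A\le C/\ln C$.

*Step 1: the mass $\tau=\sum_{A>C/\ln C}\overline q^A$ is bounded below.* Let $\sigma>0$ be the probability that the root lies in an infinite cluster of $p$-site percolation on the local limit tree of $\mathcal G$. Choose an integer $L$, independent of $C$, such that

$$\sum_{L<A\le C/\ln C}\overline q^A\le\sigma/4.$$

Let $B_v$ and $B_v^+$ be the balls of radii $L$ and $L+1$ around $v$. By local convergence and uniform integrability of ball sizes, there is a constant $J$ such that whp

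$$\sum_v|B_v^+|\,\mathbf 1[|B_v^+|>J]\le\sigma N/4.$$

Call $v$ *free* if $|B_v^+|\le J$ and every component of $\mathcal G[\mathcal S\setminus B_v]$ meeting $B_v^+$ has at most $C/\ln C$ vertices. The first condition fails for a fraction at most $\sigma/4$ of the vertices. The second fails only within distance $L+1$ of a vertex counted by $\tau$, hence for a fraction at most $J\tau+\sigma/4$.

Freeness depends only on $\mathcal G$ and $\mathcal S\setminus B_v$. If $v$ is free and $\ln C>J$, no choice inside $B_v$ can create a component with $C$ or more vertices. The conditional law on $B_v$ is then exactly $p$-percolation.

Let $E_v$ be the event that the component of $v$ in $\mathcal S\cap B_v$ has more than $L$ vertices, and let $\sigma_v$ be its probability under percolation. The variable

$$X_v=\mathbf 1[v\text{ free}]\,(\mathbf 1_{E_v}-\sigma_v)$$

has mean zero given $\mathcal G$ and $\mathcal S\setminus B_v$. Two such variables are orthogonal when their vertices are more than $2L+C+1$ apart. Hence $N^{-1}\sum_vX_v\to0$ in probability. Also $N^{-1}\sum_v\sigma_v\ge\sigma-o(1)$ whp. In the limit,

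$$\frac\sigma4+\tau\ \ge\ \sum_{A>L}\overline q^A\ \ge\ \sigma-\frac\sigma2-J\tau.$$

Therefore $\tau\asymp1$.

*Step 2: the value of $\theta$.* Equation (9) gives $\tau\lesssim(\ln C/C)^{1/2}\max(1,e^{\theta C})$, so $\theta\asymp\ln C/C$. It follows that

$$\sum_{A>C/2}\overline q^A\asymp\frac{e^{\theta C}}{\sqrt C\ln C}.\tag{10}$$

The left side is at most one, so $e^{\theta C}\lesssim\sqrt C\ln C$. The sizes in $(C/\ln C,C/2]$ then contribute $O(C^{-1/4}\ln C)$ to $\tau$. Hence the sum in Eq. (10) is $\asymp1$, and $e^{\theta C}\asymp\sqrt C\ln C$. Substituting in Eq. (9) proves Eq. (8). ∎

### B. The components neglected by the three-state equations

The simplified BP equations of Ref. [5] discard large components of size below $C/2$. On ER graphs we can bound their mass uniformly in the temperature.

**Theorem 3.** *On ER graphs with $\alpha=1$, for every $\beta\in[0,\infty]$, $C\ge2$ and $L\ge1$, whp*

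$$\sum_{L\le A\le C/2}\overline q^A\lesssim L^{-1/2}+C^{-1/4}.\tag{11}$$

*The constant depends only on $c$.*

Neither exponent can be improved. Under Eq. (2), Theorem 2 gives mass $\asymp L^{-1/2}$ to the sizes in $[L,2L]$ when $L\le C/\ln C$. It gives mass $\asymp C^{-1/4}(\ln C)^{-1/2}$ to the sizes in $[C/4,C/2]$.

The second step below is analogous to Hutchcroft's two-ghost inequality for independent percolation [12], although its proof is different.

*Proof.* In a limit profile, the fraction of vertices whose rooted component is $(T,v)$ equals $x(T,v)=u(T)/|\mathrm{Aut}(T,v)|$.

Join two rooted trees by an oriented edge between their roots. If the result has at most $C$ vertices, Eq. (7) shows that such marked components occur with density at least $c\,x(T_1,v_1)x(T_2,v_2)$. Likewise, joining $v_1$ to both $v_2$ and $v_3$ by two marked edges gives density at least $c^2\prod_i x(T_i,v_i)$.

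*Step 1: sizes up to $C/3$.* For real $L\ge1/2$, put $\nu(L)=\sum_{L\le A\le2L}\overline q^A$.

A tree with at most $6L$ vertices has at most $6^3$ ordered pairs of adjacent edges that cut it into three parts of size at least $L$. Indeed, three independent uniform vertices fall in the three parts, in order, with probability at least $6^{-3}$. When they do, they determine the two edges through their median.

For $6L\le C$, we obtain

$$c^2\nu(L)^3\le6^3\,\frac{\nu(3L)}{3L}.$$

Thus $W(L)=c\sqrt L\,\nu(L)/9$ satisfies $W(L)^3\le W(3L)$. Iterate up to the largest $j$ with $2\cdot3^jL\le C$, and use $W(3^jL)\le c\sqrt C$. Since $3^{-j}\le\min(1/3,6L/C)$,

$$\nu(L)\lesssim L^{-1/2}\,C^{\min(1/6,\;3L/C)}.$$

For $L\le C/\ln C$ this is $O(L^{-1/2})$. The larger dyadic scales contribute $O(C^{-1/3}\sqrt{\ln C})$ in total. Summing over scales proves the bound for sizes up to $C/3$.

*Step 2: sizes in $(C/3,C/2]$.* Let $\nu$ be their total mass. For a rooted tree $(T,v)$, let $r$ be the number of vertices on the path from $v$ to its nearest centroid. Let $b$ be the number of vertices whose corresponding path contains $v$. Double counting gives $\sum_v r=\sum_v b$. Hence

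$$\psi(T,v)=b+\sqrt C\,\mathbf 1[r\le\sqrt C]$$

has average at least $\sqrt C$ over the vertices of any tree.

Call an edge of a component *balanced* if both of its sides have size in $(C/3,C/2]$. The balanced edges form a path. Indeed, an edge between two balanced edges is balanced, and there is no room for three disjoint sides.

Orient this path as $e_1,\dots,e_k$, and let $(T_i,v_i)$ be the rooted side ahead of $e_i$. Since $|T_k|>|T_i|/2$, all centroids of $T_i$ lie in $T_k$. Consequently

$$r(T_i,v_i)\ge k-i+1,\qquad b(T_i,v_i)=|T_i|-|T_{i+1}|\quad(i<k).$$

So $\sum_i\psi(T_i,v_i)\le C/2+C$, and the two orientations together contribute at most $3C$. Components with a balanced edge have density at most $3/(2C)$. Comparing with the lower bound for marked edges gives $c\,\nu^2\sqrt C\le9/2$. ∎

### C. Convergence to the FVS problem

Let $Z_\infty$ be the sum of $\lambda^{|\mathcal S|}$ over the sets that induce forests. With $\alpha=1$ and $\beta>0$, the free energy density is $f_C=1-\mathbb E\ln Z_C/(\beta N)$, and $f_\infty$ is defined in the same way. Let $\rho_C$ and $\rho_\infty$ be the expected relative sizes of a minimum CD set and a minimum FVS.

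**Theorem 4.** *Let $C$ be sufficiently large and $N\ge N_0(C)$.*

*(a) If Eq. (2) holds and $\beta>0$, then $f_C-f_\infty\asymp\ln C/C$.*

*(b) If $\kappa>1$, then $\rho_C-\rho_\infty\asymp1/C$.*

*Proof.* Lemma 2 of Ref. [1] states that any forest can be $C$-dismantled by removing at most a fraction $1/(C+1)$ of its vertices. This is the upper bound in (b). It also gives

$$Z_\infty\le Z_C\,\lambda^{N/(C+1)}\sum_{j\le N/(C+1)}\binom Nj,$$

which is the upper bound in (a).

For the lower bound in (a), note that $Z_{C-1}$ is at most the value of $Z_C$ at $\alpha=1/2$. Differentiating in $\alpha$ gives

$$\frac1N\,\mathbb E\ln\frac{Z_C}{Z_{C-1}}\ge\int_{1/2}^1\frac{\mathbb E_\alpha\overline q^{\,C}}{C}\,\frac{d\alpha}{\alpha}.$$

By Theorem 2 and Fatou's lemma, the right side is $\gtrsim\ln C/C^2$ for large $N$. Sum this bound over the cutoffs $C+1,\dots,2C$. Finally, $Z_{2C}\le(1+\lambda)^XZ_\infty$, where $X$ counts the cycles of length at most $2C$ and $\mathbb EX=o(N)$. This proves (a).

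The lower bound in (b) is elementary. When $\kappa>1$, whp the cycle rank of $\mathcal G$ is linear in $N$, and sets of sufficiently small density meet too few edges to destroy it. Hence whp a minimum CD set has at least $\delta N$ vertices, with $\delta>0$ independent of $C$.

Choose $\Delta$ so that whp the vertices of degree above $\Delta$ have total degree at most $\delta N/4$. Components of $\mathcal G[\mathcal S]$ whose mean degree in $\mathcal G$ exceeds $2\Delta$ then have total degree at most $\delta N/2$. So at least $\delta N/4$ vertices of $\mathcal D$ have degree at most $\Delta$ and touch only components of total degree at most $2\Delta C$.

Among them, greedily select $\gtrsim N/C$ vertices, no two of which are adjacent or touch a common component. Restoring them creates components of size at most $\Delta C+1$. Removing $o(N)$ vertices on short cycles then leaves a forest. ∎

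### D. The RS estimate on RR graphs

On an RR graph, the homogeneous BP equations of Ref. [5] are

$$q^0=\frac{e^{-\beta}}{z},\qquad q^A=\frac1z\sum_{A_1+\dots+A_{d-1}=A-1}\ \prod_kq^{A_k}\quad(1\le A\le C),$$

where $z$ normalizes the message. Put

$$z_i=e^{-\beta}+\sum_{A_1+\dots+A_d<C}\ \prod_kq^{A_k},\qquad z_{ij}=\sum_{A+B\le C}q^Aq^B.$$

The energy density is $\rho=e^{-\beta}/z_i$, and the entropy density is $s=\beta\rho+\ln z_i-\frac d2\ln z_{ij}$. The estimate $\rho_C^{\rm RS}$ is the value of $\rho$ at the first $\beta\ge0$ where $s=0$.

**Theorem 5.** *For each $d\ge5$ there are constants $\rho_*$ and $\Gamma_d>0$ such that, as $C\to\infty$,*

$$\rho_C^{\rm RS}=\rho_*+(\Gamma_d+o(1))\frac{\ln C}{C}.\tag{12}$$

*In particular, $\lim_{N\to\infty}\rho_C=\rho_C^{\rm RS}$ holds for at most finitely many $C$.*

*Proof.* Let $\mathcal B(x)=\sum_A a_Ax^A$ solve $\mathcal B=1+x\mathcal B^{d-1}$. Lagrange inversion gives

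$$[x^A]\mathcal B^k=\frac{k}{(d-1)A+k}\binom{(d-1)A+k}{A}.$$

The radius of convergence is $x_c=(d-2)^{d-2}/(d-1)^{d-1}$. We have $a_Ax_c^A\asymp A^{-3/2}$ and $\mathcal B(x_c)=R_c:=(d-1)/(d-2)$.

The unique BP solution is $q^A=a_Ax^A/R$, where $R=\sum_{A\le C}a_Ax^A$ and $\lambda=xR^{d-1}$. Put $Q=R^2z_{ij}$. The recursion gives $z_i=Q/(\lambda R)$, so $\rho=R/Q$. Comparing the coefficients for $k=1$ and $k=2$ gives

$$Q=2R_cR-U,\qquad U=\frac{2d}{d-2}\sum_{A\le C}\frac{a_Ax^A}{(d-2)A+2}.$$

Hence $R=U/(2R_c-1/\rho)$, and

$$s=-(1-\rho)\ln x+\frac{d-2}{2}\Bigl[\ln\rho+(2R_c\rho-1)\ln\frac{U}{2R_c-1/\rho}\Bigr].\tag{13}$$

The following estimates are uniform for bounded $\beta\ge0$. Write $x=x_ce^\theta$. Since $\lambda>x_cR_c^{d-1}=1/(d-2)$, we have $\theta>0$. Boundedness of $R$ gives $\theta\lesssim\ln C/C$, so

$$R\to(\lambda/x_c)^{1/(d-1)}>R_c.$$

The terms of $R$ with $A\le C/\ln C$ sum to $R_c+o(1)$, so the others have total $\asymp1$. Step 2 in the proof of Theorem 2 now gives $e^{\theta C}\asymp\sqrt C\ln C$. In particular, $\theta\sim\ln C/(2C)$.

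At $x=x_c$ and $C=\infty$ we have $Q=R_c^2$, so $U=R_c^2$. At the same point, termwise differentiation gives $x\,\partial_xU=2R_c/(d-2)^2$.

For finite $C$, apply dominated convergence to the terms of $U$ with $A\le1/\theta$. The terms with $1/\theta<A\le C/2$ contribute $o(\theta)$, as does the tail of the critical series. The terms with $A>C/2$ contribute $O(1/C)=o(\theta)$. Thus

$$\ln\frac{U}{R_c^2}=\frac{(2+o(1))\,\theta}{(d-1)(d-2)}.$$

Let $s_\infty(\rho)$ be Eq. (13) with $x=x_c$ and $U=R_c^2$. Then

$$s=s_\infty(\rho)-\Bigl[\frac{d}{d-1}(1-R_c\rho)+o(1)\Bigr]\theta.\tag{14}$$

In the limit $C\to\infty$, we have $1/\rho=2R_c-R_c^2/R$. So $\rho<1/R_c$, and $\rho$ decreases strictly to $1/(2R_c)$ as $\beta\to\infty$. Differentiation gives $s_\infty'(\rho)=\ln(x_cR^{d-1})=\beta$.

At $\beta=0$ the limiting entropy is positive, because $z_i=1/\rho$ and $z_{ij}\le1$. As $\beta\to\infty$ it tends to

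$$\ln(d-1)-\frac{d-2}{2(d-1)}\ln(d-2)-\frac{d-2}{2}\ln2.$$

For $d=5,6,7$ this is approximately $-0.07$, $-0.33$, $-0.61$. For $d\ge8$ it is negative because $d-1<2^{(d-2)/2}$. So the limiting entropy has a unique zero $\rho_*$, reached at some $\beta_*>0$. Expanding Eq. (14) there proves Eq. (12) with

$$\Gamma_d=\frac{d\,(1-R_c\rho_*)}{2(d-1)\beta_*}.$$

Finally, suppose the estimate were exact for infinitely many cutoffs. For two of them, $C<C'$, the forest bound of Ref. [1] and the scarcity of short cycles give $\rho_C^{\rm RS}-\rho_{C'}^{\rm RS}\le1/(C+1)$. Letting $C'\to\infty$ contradicts Eq. (12) for large $C$. ∎

## IV. Conclusion and Discussion

In the percolating regime at finite $\beta$, the CD model on RR and ER graphs has a critical population of small components and a second population just below the cutoff. This holds whether or not replica symmetry is broken.

The results also limit how accurate the large-$C$ simplifications can be. In this regime, the components of size between $\sqrt C$ and $C/2$ have mass of order $C^{-1/4}$. Replacing the CD model by the FVS model changes the free energy by order $\ln C/C$. For $d\ge5$, extrapolations of the RS estimate should use $\ln C/C$ as their leading correction.

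All our results take $N\to\infty$ at fixed $C$ and use unit costs. They do not cover scale-free graphs or $C$ proportional to $N$. The constants in Theorem 2 depend on $\beta$, so that theorem does not reach zero temperature. There Theorem 3 controls the sizes up to $C/2$ on ER graphs. Whether the larger components left by a minimum CD set concentrate near $C$ remains open.

## Appendix: Proof of the tree law

Here the implied constants depend only on $K$ and $d$. We first find the singularity of a generating function, using a decomposition in the spirit of tree-graph inequalities for percolation and lattice trees [13,14]. This controls only averages of the coefficients. A Fourier estimate then gives bounds at each size.

### 1. Extension and normalization

For a tree of any size, define

$$\tilde y(T)=\max\ K^{-(r-1)}\prod_{i=1}^ry(T_i),$$

where the maximum is over partitions of $T$ into subtrees $T_1,\dots,T_r$ with at most $C$ vertices each. By Eq. (4), $\tilde y=y$ up to size $C$.

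Combining optimal partitions of $T'$ and $T''$ gives the lower bound in Eq. (4) for $\tilde y$. For the upper bound, take an optimal partition of $T$ and split the part containing the deleted edge, if there is one. So we may assume that $y$ is $K$-multiplicative on all trees.

Let $y_1$ be the value of $y$ on the one-vertex tree. Equation (4) and Cayley's formula give

$$(y_1/K_1)^A\le t_0(A)\le(K_1y_1)^A$$

for a constant $K_1$; the path alone gives the lower bound. Replace $y(T)$ by $e^{-\theta|T|}y(T)$ so that $\sum_At_0(A)z^A$ has radius of convergence one. Then $y_1\asymp1$.

We must prove $t_0(A)\asymp A^{-5/2}$. The last display already covers bounded $A$.

### 2. Hubs and chains

An *$m$-legged tree* is a tree with $m$ numbered half-edges, called legs, attached to its vertices. Its weight is the summand in Eq. (5), where degrees count the legs, automorphisms fix each leg, and $y$ ignores the legs.

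Let $t_m(A)$ be the total weight at size $A$. Summing over the placements of the legs shows that $t_m(A)/t_0(A)$ equals $A^m$ in the ER case. In the RR case it equals the $m$th falling factorial of $(d-2)A+2$. For fixed $m$, therefore,

$$t_m(A)\asymp A^mt_0(A)\qquad\text{if }m\le3\text{ or }A\ge m.\tag{A1}$$

A *$j$-hub* is a $j$-legged tree with all legs at one vertex. A *bead* is a 2-hub. A *chain* is a sequence of beads joined leg to leg, so nonempty chains are exactly the 2-legged trees. The empty chain has size zero and weight one. Put

$$h(0)=1,\qquad h(A)=t_2(A)\quad(A\ge1),\qquad\chi(z)=\sum_Ah(A)z^A.$$

For $m\ge3$, the paths between the legs decompose an $m$-legged tree uniquely. There is a hub at each branch vertex, and there are $j$ possibly empty chains, with $m\le j\le2m-3$. The number of possible shapes depends only on $m$.

Automorphisms fix these paths pointwise, so the degree and symmetry factors multiply exactly. The whole weight therefore multiplies up to a factor $K^{O(m)}$.

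Let $Y_k(z)$ be the generating function of chains with $k$ beads. Then

$$K^{-1}Y_kY_l\le Y_{k+l}\le KY_kY_l.$$

For $z<1$, the sum $\sum_kY_k(z)=\chi(z)$ is finite, which forces $Y_k(z)\le K$. Hence $Y_k(1)\le K$. Since $w_{k+1}\lesssim w_k$, the $j$-hubs have total weight $\lesssim1$ for each fixed $j\ge2$. The one-vertex 3-hub has weight $\asymp1$.

The decomposition with $m=3$ now gives

$$\chi'(z)\asymp\chi(z)^3\qquad(1/2\le z<1).\tag{A2}$$

It also gives $Ah(A)\lesssim h^{*4}(A)$, where $*$ denotes convolution, since the 3-hubs of size $A$ have weight $\lesssim h(A)$. Thus the truncation $\chi_n$ of $\chi$ at degree $n$ satisfies $\chi_n'\lesssim\chi_n^4$ for $z\ge1$. If $\chi(1)$ were finite, all $\chi_n$ would be uniformly bounded at some $z>1$. This contradicts the normalization, so $\chi(1)=\infty$.

It follows that $Y_k(1)\ge1/K$ for every $k$, since otherwise $\sum_kY_k(1)$ would converge. Integrating Eq. (A2), we obtain

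$$Y_k(1)\asymp1,\qquad\chi(z)\asymp(1-z)^{-1/2}.\tag{A3}$$

In particular, $\sum_{A\le L}h(A)\le e\chi(e^{-1/L})\lesssim\sqrt L$ for $L\ge1$. In the other direction,

$$\chi(e^{-M/L})\le\sum_{A\le L}h(A)+e^{-M/2}\chi(e^{-M/(2L)}).$$

Taking $M$ to be a large constant shows that $\sum_{A\le L}h(A)\asymp\sqrt L$ for large $L$.

Let $b(A)$ be the total weight of beads of size $A$. Removing a leg gives $b(A)\lesssim t_1(A)\asymp h(A)/A$. Attaching a 1-legged tree to a one-vertex 3-hub gives $b(A+1)\gtrsim t_1(A)$. So there is a constant $\delta\in(0,1)$ such that, for large $L$,

$$\sum_Ab(A)\min(1,A/L)\lesssim L^{-1/2},\qquad\sum_{\delta L<A\le2L}b(A)\gtrsim L^{-1/2}.\tag{A4}$$

### 3. Cancellation along a chain

Let $\mathbb P_n$ choose a chain of $n$ beads with probability proportional to its weight. Let $S_j$ be the total size of its first $j$ beads. Equations (4) and (A3) imply the following property.

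**(P)** If the beads are split into at most three consecutive blocks, their joint law is within a constant factor of the product of the corresponding laws $\mathbb P_{n_i}$.

Applying (P) to many blocks would lose an exponential factor. We avoid this by using it only for the deficit in a convexity inequality.

**Lemma 2.** *For each $0<|\xi|\le\pi$ there is an integer $1\le k\lesssim|\xi|^{-1/2}$ such that $\operatorname{Var}(e^{i\xi S_k})\gtrsim1$ under $\mathbb P_k$.*

*Proof.* If $|\xi|$ is bounded away from zero, take $k=1$. Beads of sizes one and two both have probability $\gtrsim1$.

Otherwise put $L=1/|\xi|$ and $k=\lfloor\varepsilon\sqrt L\rfloor$. By (P) and Eq. (A4), $\mathbb E_j\min(1,S_j/L)\lesssim\varepsilon$ for $j\le k$. Fix $\varepsilon$ so small that $\mathbb P_j(S_j\le\delta L/2)\ge1/2$ for all these $j$.

Consider chains with one bead of size in $(\delta L,2L]$ and with total size at most $\delta L/2$ on each side of it. The $k$ positions of this bead give disjoint events. By (P) and Eq. (A4), their union has probability $\gtrsim kL^{-1/2}\gtrsim1$.

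Thus $|\xi|S_k$ lies in each of $[0,\delta/2]$ and $(\delta,3]$ with probability $\gtrsim1$. These two arcs are separated on the circle. ∎

**Lemma 3.** *There is a constant $a\in(0,1)$ such that, for $k$ as in Lemma 2 and $\ell=2^rk$,*

$$\mathbb E_\ell\Bigl|\frac1\ell\sum_{j=0}^{\ell-1}e^{i\xi S_j}\Bigr|^2\le(1-a)^r.$$

*Proof.* By convexity, it suffices to treat one residue class of $j$ modulo $k$. It has $2^r$ indices. For a dyadic block $I$ of these indices, let $g_I$ be the average of $e^{i\xi S_j}$ over $I$. If $I'$ and $I''$ are its two halves, then

$$|g_I|^2=\tfrac12\bigl(|g_{I'}|^2+|g_{I''}|^2\bigr)-\tfrac14|g_{I'}-g_{I''}|^2.\tag{A5}$$

Let $X$ be the total size of the $k$ beads between the last index of $I'$ and the first index of $I''$. We can write $g_{I'}=U$ and $g_{I''}=e^{i\xi X}V$, where $U$ and $V$ do not involve those beads.

Under the product law in (P), averaging over these $k$ beads gives

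$$\mathbb E_X|U-e^{i\xi X}V|^2\ge\operatorname{Var}(e^{i\xi X})\max(|U|^2,|V|^2).$$

By Lemma 2 and both directions of (P),

$$\mathbb E_\ell|g_{I'}-g_{I''}|^2\gtrsim\mathbb E_\ell|g_{I'}|^2+\mathbb E_\ell|g_{I''}|^2.$$

So Eq. (A5) reduces the mean square by a fixed factor at each of the $r$ levels. ∎

Now define

$$\tilde h(A)=\sum_{j<n}\mathbb P_n(S_j=A),\qquad F(\xi)=\sum_A\tilde h(A)\,z^Ae^{i\xi A},\qquad z=e^{-1/L}.$$

By (P), $\tilde h\lesssim h$. Also $\tilde h(A)\asymp h(A)$ for $A<n$, because a chain of size $A$ has at most $A$ beads.

**Lemma 4.** *There is a constant $\gamma\in(0,1/4]$ such that, for all $n$, $L\ge1$ and $|\xi|\le\pi$,*

$$|F(\xi)|\lesssim\sqrt L\,(1+L|\xi|)^{-\gamma}.$$

*Proof.* Since $F(0)\lesssim\chi(z)\lesssim\sqrt L$, we may assume $L|\xi|\ge1$. We have

$$F(\xi)=\mathbb E_n\sum_{j<n}z^{S_j}e^{i\xi S_j}.$$

Split the sum into blocks of length $\ell=2^rk$ and a shorter remainder. In each full block, replace $z^{S_j}$ by its value at the start of the block. Since $z^{S_j}$ decreases, the errors and the remainder total at most $2\ell$.

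Property (P) and Lemma 3 give

$$|F(\xi)|\lesssim\ell+(1-a)^{r/2}\,\ell\sum_{j<n,\ \ell\mid j}\mathbb E_nz^{S_j}\lesssim\ell+(1-a)^{r/2}F(0).$$

The last step again uses monotonicity of $z^{S_j}$. Choose $r=\lfloor\frac14\log_2(L|\xi|)\rfloor$. Then $\ell\lesssim\sqrt L\,(L|\xi|)^{-1/4}$, and the claim follows. ∎

### 4. Bounds at each size

Fix an odd integer $m\ge3/\gamma$. Let $A$ be large and take $n=A+1$.

*Upper bound.* Set $L=A$. For $B\le A$ and $m\le j\le2m-3$, Fourier inversion and Lemma 4 give

$$h^{*j}(B)\lesssim\int_{-\pi}^{\pi}|F(\xi)|^j\,d\xi\lesssim A^{j/2-1}\le A^{m-5/2}.$$

Decompose the $m$-legged trees into hubs and chains. The hubs have bounded total weight, so $t_m(A)\lesssim A^{m-5/2}$. Equation (A1) gives $t_0(A)\lesssim A^{-5/2}$.

*Lower bound.* Set $L=A/M$, where the constant $M$ is chosen below. Then $F(0)\asymp\sqrt L$. By Eqs. (A2) and (A3), the probability distribution

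$$P(B)=\tilde h(B)z^B/F(0)$$

has mean $\lesssim L$. Lemma 4 shows that $Q=P^{*m}$ satisfies

$$|Q(B+1)-Q(B)|\lesssim\int_{-\pi}^{\pi}|\xi|\,(1+L|\xi|)^{-3}\,d\xi\lesssim L^{-2}.$$

By Markov's inequality, $Q(B_0)\gtrsim1/L$ for some $B_0\lesssim L$. Hence $Q\gtrsim1/L$ on an interval $[B_0,B_0+3\Delta]$ with $\Delta\asymp L$. None of these constants depends on $M$.

The real numbers $j$ with $A/j\in[B_0+\Delta,B_0+2\Delta]$ form an interval of length $\gtrsim M$, and all of them are $\lesssim M$. Fix $M$ so large that this interval always contains an odd integer $j\ge3$.

Let $A'$ be an integer with $|A'-A|\le\Delta/2$. Choose any $j-1$ integers within $\Delta/(2j)$ of $A/j$. The remaining summand needed to reach $A'$ then lies in $[B_0,B_0+3\Delta]$. Therefore $Q^{*j}(A')\gtrsim1/L$. With $J=mj$, which is odd and bounded, we obtain

$$h^{*J}(A')\gtrsim A^{J/2-1}.$$

Put $m'=(J+3)/2$ and fix a shape with $m'$ legs whose branch vertices all have degree three. It has $J$ chains and $m'-2$ hubs. Taking every hub to be a single vertex gives

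$$t_{m'}(A)\gtrsim h^{*J}(A-m'+2)\gtrsim A^{m'-5/2}.$$

By Eq. (A1), $t_0(A)\gtrsim A^{-5/2}$. Restoring the factor $e^{\theta A}$ proves Theorem 1. ∎
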